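# Regularity in Linear-Convex Control: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite-horizon control problem with linear dynamics and nonnegative convex costs, Rockafellar and Goebel showed that the value function is essentially differentiable, has a locally Lipschitz gradient, and is essentially locally strongly convex. Their hypotheses are that the terminal cost, which may take infinite values, has these three properties, and that the state cost and the conjugate of the control cost are finite with locally Lipschitz gradients. This paper gives a short, self-contained proof that uses neither a dual control problem nor the Hamiltonian flow. The proof also shows that the first two properties do not require strong convexity of the terminal cost or smoothness of the conjugate control cost.

## 1 Introduction

In the Linear-Quadratic Regulator, the value function is quadratic and can be analyzed by completing the square; see Ref. [1]. Control constraints, barriers, and other convex costs destroy the quadratic form. One may still ask whether the value function is locally squeezed between two strictly convex quadratics, that is, whether it has a locally Lipschitz gradient and is locally strongly convex.

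The main regularity theorem of Rockafellar and Goebel, Theorem 3.3 in Ref. [15], answers this positively when the terminal cost is regular in this sense, and the state cost and the conjugate of the control cost are finite with locally Lipschitz gradients. Their proof, the only one we know at this generality, combines five ingredients:

- the description of the subdifferential of the value function by the Hamiltonian flow, derived from duality theory in Ref. [16];
- the monotonicity properties of that flow, from Ref. [14];
- a separate theorem on essential differentiability, from Ref. [6];
- the local duality between strong convexity and Lipschitz gradients, from Ref. [8];
- a localized Gronwall estimate for the nonlinear flow.

Here these are replaced by a convex version of completing the square. One integration by parts shows that the error in linearizing the value function is the optimal value of a control problem whose costs are the errors in linearizing the data. Leaving the control unchanged in that problem gives a quadratic upper bound. Discarding its state cost gives a quadratic lower bound. The two bounds prove the theorem. Only textbook facts of convex analysis and weak compactness in $L^1$ are used without proof.

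## 2 Convex costs and the value function

### 2.1 The control problem

Given $\tau\le T$, a *process* is a pair $(x,u)$ in which $u:[\tau,T]\to\mathbb R^k$ is integrable, $x:[\tau,T]\to\mathbb R^n$ is absolutely continuous, and $\dot x=Ax+Bu$ almost everywhere. Its cost is

$$J(x,u)=\int_\tau^T \big[q(Cx(t))+r(u(t))\big]\,dt+g(x(T)).$$

The matrices $A,B,C$ are arbitrary, of compatible sizes. The *value function* $V(\tau,\xi)$ is the infimum of $J$ over the processes with $x(\tau)=\xi$.

As in Ref. [15], $\mathcal C$ denotes the class of convex, lower semicontinuous (lsc.) functions on Euclidean spaces that take values in $[0,\infty]$ and vanish at $0$.

**Standing Assumptions.** *The costs $q,r,g$ belong to $\mathcal C$, the function $q$ is finite, and $r$ is coercive: $r(v)/|v|\to\infty$ as $|v|\to\infty$.*

The data do not depend on time, and $V(T,\cdot)=g$. In the lemmas and proofs we therefore take $\tau=0<T$ and write $V$ for $V(0,\cdot)$. Every process satisfies

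$$x(t)=e^{tA}\Big(x(0)+\int_0^t e^{-\theta A}Bu(\theta)\,d\theta\Big). \tag{1}$$

Since $e^{TA}$ is invertible, *the terminal state $x(T)$ and the control $u$ can be prescribed independently*. Solving (1) at $t=T$ for $x(0)$ and using the Cauchy–Schwarz inequality gives a constant $\kappa>0$ such that every process satisfies

$$|x(0)|^2\le\kappa\Big(|x(T)|^2+\int_0^T|u|^2\,dt\Big). \tag{2}$$

### 2.2 The Fenchel gap

Let $f\in\mathcal C$. Its conjugate $f^*(b)=\sup_a\{a\cdot b-f(a)\}$ belongs to $\mathcal C$, satisfies $f^{**}=f$, and is finite if and only if $f$ is coercive. The *Fenchel gap*

$$\Delta_f(a,b)=f(a)+f^*(b)-a\cdot b=\Delta_{f^*}(b,a)$$

is nonnegative. It vanishes exactly when $b\in\partial f(a)$, or equivalently $a\in\partial f^*(b)$. In that case it measures the linearization error at $a$:

$$\Delta_f(a',b)=f(a')-f(a)-b\cdot(a'-a). \tag{3}$$

The function $f$ is *essentially differentiable* if it is differentiable on the nonempty set $\operatorname{int}\operatorname{dom}f$ and $|\nabla f|\to\infty$ along sequences converging to boundary points of that set. This holds if and only if $\partial f(a)$ has at most one element for every $a$. Then $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f$, and $\nabla f$ is continuous on this set. The graph of $\partial f$ is always closed. For these facts, see Theorems 12.2, 23.5, 24.4, 25.5, 26.1 and Corollary 13.3.1 in Ref. [13].

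The regularity classes of Ref. [15] are the following.

- $\mathcal C^+$ consists of the essentially differentiable $f\in\mathcal C$ for which $\nabla f$ is locally Lipschitz on $\operatorname{int}\operatorname{dom}f$.
- $\mathcal C^{++}$ consists of the $f\in\mathcal C^+$ that are *essentially locally strongly convex*: for each compact convex $K\subset\operatorname{dom}\partial f$ there is $c>0$ such that $f-c|\cdot|^2$ is convex on $K$.

If $f\in\mathcal C^+$ and $K\subset\operatorname{int}\operatorname{dom}f$ is compact, integrating $\nabla f$ along segments gives $M,\delta>0$ such that

$$\Delta_f(a+h,\nabla f(a))\le M|h|^2\qquad\text{for all }a\in K,\ |h|\le\delta. \tag{4}$$

If $K$ is also convex, the first-order test for convexity says that $f-c|\cdot|^2$ is convex on $K$ if and only if

$$\Delta_f(a',\nabla f(a))\ge c|a'-a|^2\qquad\text{for all }a,a'\in K. \tag{5}$$

The next lemma is a local form of the standard cocoercivity argument; compare Theorem 2.1.5 in Ref. [10], and Ref. [5].

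**Lemma 2.1 (cocoercivity)** *Let $f\in\mathcal C$ be essentially differentiable and satisfy (4) on a compact set $K\subset\operatorname{int}\operatorname{dom}f$. Then there is $c>0$ such that, for all $a,a'\in K$, with $b=\nabla f(a)$ and $b'=\nabla f(a')$,*

$$c|b'-b|^2\le\Delta_f(a,b')\le(a'-a)\cdot(b'-b). \tag{6}$$

*In particular, $\nabla f$ is Lipschitz on $K$.*

**Proof.** As $\nabla f(K)$ is bounded, we can enlarge $M$ so that $h=(b'-b)/(2M)$ always satisfies $|h|\le\delta$. Then

$$0\le\Delta_f(a+h,b')=\Delta_f(a,b')+\Delta_f(a+h,b)-h\cdot(b'-b)\le\Delta_f(a,b')-\frac{|b'-b|^2}{4M}.$$

The second inequality in (6) holds because $\Delta_f(a,b')+\Delta_f(a',b)=(a'-a)\cdot(b'-b)$ by (3). $\square$

### 2.3 Existence of optimal processes

The following fact is known in greater generality; see Ref. [16]. We include the usual proof by the direct method.

**Lemma 2.2 (value function – existence)** *The function $V$ belongs to $\mathcal C$, and the infimum defining $V(\xi)$ is attained whenever it is finite.*

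**Proof.** By (1), $J$ is a convex, nonnegative function of $(x(0),u)\in\mathbb R^n\times L^1$ that vanishes at the origin. Hence $V$ is convex and nonnegative, and $V(0)=0$. By Fatou's lemma $J$ is lsc., and by convexity it is weakly lsc.

Suppose that $x_i(0)\to\xi$ and $J(x_i,u_i)\to\alpha<\infty$. Coercivity of $r$ makes the controls $u_i$ uniformly integrable, so a subsequence converges weakly in $L^1$ by the Dunford–Pettis theorem. The limit defines a process from $\xi$ with cost at most $\alpha$. This gives both attainment and lower semicontinuity of $V$. $\square$

## 3 Regularity from the Fenchel gap

Several ideas used below have earlier sources. Obtaining differentiability of a convex value function by touching it with a smooth function is the argument of Benveniste and Scheinkman, Ref. [2]. Keeping the control fixed while moving the initial state is the usual route to semiconcavity; see Ref. [3], and Ref. [4] for its combination with convexity. Splitting a cost into Fenchel gaps underlies the optimality conditions of Ref. [12], and an identity in the same spirit for Markov decision processes appears in Ref. [11]. Regularity results under global Lipschitz hypotheses can be found in Refs. [4, 7, 9].

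The point here is that one such identity yields both halves of the theorem, including the local statements for an infinite-valued terminal cost.

### 3.1 The gap of the value function

The inclusions (8) below are the familiar necessary conditions for optimality. They come out of the same computation as the formula (9).

**Lemma 3.1 (gap formula)** *Suppose that $q\in\mathcal C^+$. Let $\pi\in\partial V(\xi)$, let $(x,u)$ be an optimal process from $\xi$, and define continuous functions $z,p,s$ on $[0,T]$ by*

$$z=\nabla q(Cx),\qquad -\dot p=A^*p+C^*z,\quad p(0)=\pi,\qquad s=-B^*p, \tag{7}$$

*where $A^*,B^*,C^*$ are the transposes. Then*

$$p(T)\in\partial g(x(T)),\qquad s(t)\in\partial r(u(t))\ \text{ for almost all }t. \tag{8}$$

*Moreover, for every $\xi'\in\mathbb R^n$,*

$$\Delta_V(\xi',\pi)=\min\Big\{\int_0^T\big[\Delta_q(Cx',z)+\Delta_r(u',s)\big]\,dt+\Delta_g\big(x'(T),p(T)\big)\Big\}. \tag{9}$$

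*The minimum is over the processes $(x',u')$ with $x'(0)=\xi'$, and every optimal process from $\xi'$ attains it.*

**Proof.** Every process $(x',u')$ satisfies $\frac{d}{dt}(p\cdot x')=-z\cdot Cx'-s\cdot u'$. Integrating gives

$$J(x',u')-\pi\cdot x'(0)=Q(x')+R(u')+G(x'(T)), \tag{10}$$

where

$$Q(x')=\int_0^T\big[q(Cx')-z\cdot Cx'\big]dt,\qquad R(u')=\int_0^T\big[r(u')-s\cdot u'\big]dt,\qquad G(a)=g(a)-p(T)\cdot a.$$

Since $\pi\in\partial V(\xi)$, the process $(x,u)$ minimizes the left side of (10) among all processes, whatever their initial states. The minimum is finite.

Compare $(x,u)$ with $(x_\lambda,u_\lambda)=(1-\lambda)(x,u)+\lambda(x',u')$ for $0<\lambda<1$. By (3) and (4), $Q(x_\lambda)-Q(x)=O(\lambda^2)$. As $R$ and $G$ are convex,

$$0\le O(\lambda^2)+\lambda\big[R(u')-R(u)+G(x'(T))-G(x(T))\big].$$

Thus the bracket is nonnegative. Because $x'(T)$ and $u'$ can be prescribed independently, $x(T)$ minimizes $G$ and $u$ minimizes $R$. The first fact is the first inclusion in (8).

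For the second inclusion, let $u'(t)$ minimize $r(v)-s(t)\cdot v+\frac12|v-u(t)|^2$ over $v$. This proximal point is a nonexpansive function of $u(t)+s(t)$ (Section 31 of Ref. [13]), so $u'$ is integrable. Comparison with $v=u(t)$ gives $R(u')+\frac12\int_0^T|u'-u|^2dt\le R(u)$. Hence $u'=u$ almost everywhere, which means that $s(t)\in\partial r(u(t))$.

Finally, subtract from (10) its value at $(x,u)$. By (3) and (8), the expression in braces in (9) equals $J(x',u')-V(\xi)-\pi\cdot(\xi'-\xi)$. Minimizing over the processes from $\xi'$ gives (9). $\square$

### 3.2 Lipschitz gradient and strong convexity

Part (b) of the next result is Theorem 3.3 of Ref. [15]. Part (a) shows that its first conclusion needs fewer hypotheses.

**Theorem 3.2 (value function – local regularity)** *Under the Standing Assumptions, the following hold for every $\tau\le T$.*

*(a) If $q,g\in\mathcal C^+$, then $V(\tau,\cdot)\in\mathcal C^+$.*

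*(b) If $q,r^*\in\mathcal C^+$ and $g\in\mathcal C^{++}$, then $V(\tau,\cdot)\in\mathcal C^{++}$.*

**Proof.** By Lemma 2.2, $V\in\mathcal C$. Let $S$ be a bounded subset of $\operatorname{gph}\partial V$. For each $(\xi,\pi)\in S$, select an optimal process $(x,u)$ from $\xi$ and define $z,p,s$ by (7). Since $V(0)=0$,

$$\int_0^T r(u)\,dt\le V(\xi)\le\pi\cdot\xi .$$

By coercivity of $r$, the selected controls are bounded in $L^1$. By (1) and (7), the functions $x,z,p,s$ are then, in that order, uniformly bounded. The pairs $(x(T),p(T))$ thus form a bounded subset of the closed set $\operatorname{gph}\partial g$. Consequently, all the terminal states $x(T)$ lie in one compact subset $Y$ of $\operatorname{dom}\partial g=\operatorname{int}\operatorname{dom}g$, and $p(T)=\nabla g(x(T))$. Passing to the convex hull, we take $Y$ convex.

*(a) Keep the control.* In (9), use the process $x'(t)=x(t)+e^{tA}h$, $u'=u$. The term $\Delta_r$ vanishes by (8). Apply (4) to $g$ on $Y$, and to $q$ on a closed ball containing all the values $Cx(t)$. This gives $M,\delta>0$ such that

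$$0\le\Delta_V(\xi+h,\pi)\le M|h|^2\qquad\text{for all }(\xi,\pi)\in S,\ |h|\le\delta. \tag{11}$$

When $S$ is a single point, (11) says that $V$ is differentiable at $\xi$ with gradient $\pi$. So $\partial V$ is at most single-valued, and $V$ is essentially differentiable. When $S$ is the graph of $\nabla V$ over a compact set $K\subset\operatorname{int}\operatorname{dom}V$, (11) and Lemma 2.1 show that $\nabla V$ is Lipschitz on $K$.

*(b) Discard the state cost.* Let $K\subset\operatorname{int}\operatorname{dom}V$ be compact and convex, and let $S$ be the graph of $\nabla V$ over $K$. Take $\xi,\xi'\in K$, with selected processes $(x,u)$, $(x',u')$ and associated functions $s,s'$. By (8), $u=\nabla r^*(s)$ and $u'=\nabla r^*(s')$ almost everywhere.

Apply Lemma 2.1 to the finite function $r^*\in\mathcal C^+$ on a closed ball containing the values of all the functions $s$, and apply (5) to $g$ on $Y$. This gives $c>0$, independent of $\xi$ and $\xi'$, such that

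$$\Delta_r(u',s)=\Delta_{r^*}(s,u')\ge c|u'-u|^2\ \text{ a.e.},\qquad \Delta_g(x'(T),p(T))\ge c|x'(T)-x(T)|^2 .$$

The minimum in (9) is attained at $(x',u')$. Dropping $\Delta_q\ge0$ and applying (2) to the process $(x'-x,u'-u)$, we obtain

$$\Delta_V(\xi',\nabla V(\xi))\ge c\Big(\int_0^T|u'-u|^2\,dt+|x'(T)-x(T)|^2\Big)\ge\frac c\kappa\,|\xi'-\xi|^2 .$$

By (5), $V$ is strongly convex on $K$. $\square$

The hypothesis on $r^*$ cannot be dropped from (b). Take $\dot x=u$ on $\mathbb R$, $T-\tau=1$, $q=0$, and $g(a)=a^2/2$. Let $r(v)=|v|$ for $|v|\le1$ and $r(v)=\infty$ otherwise. Part (a) applies, but $V(\tau,\xi)=\xi-\frac12$ for $\xi\in[1,2]$.

### 3.3 The feedback and the dual value function

If $q,r^*,g\in\mathcal C^+$, part (a) already shows that the feedback $\xi\mapsto\nabla r^*(-B^*\nabla_\xi V(\tau,\xi))$ of Ref. [15] is locally Lipschitz on $\operatorname{int}\operatorname{dom}V(\tau,\cdot)$.

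The theorem also covers the dual value function of Ref. [15]. This is the infimum $\widetilde V(\tau,\pi)$ of

$$\int_\tau^T\big[r^*(B^*w)+q^*(z)\big]\,dt+g^*(-w(T))$$

over integrable controls $z$, subject to $\dot w=-A^*w+C^*z$ and $w(\tau)=\pi$.

**Corollary 3.3 (dual value function)** *Under the hypotheses of Theorem 3.2(b), $\widetilde V(\tau,\cdot)\in\mathcal C^{++}$ for every $\tau\le T$.*

**Proof.** The dual problem has the form of Section 2.1, with state cost $r^*$, control cost $q^*$, and terminal cost $g^*(-\,\cdot)$. These satisfy the Standing Assumptions, and $r^*$ and $q^{**}=q$ belong to $\mathcal C^+$. By Theorem 3.2(b), it suffices to check that $g^*\in\mathcal C^{++}$. This is known from Ref. [8], and it can be verified as follows.

The function $g$ is essentially differentiable and strictly convex on $\operatorname{int}\operatorname{dom}g$. By Theorem 26.5 in Ref. [13], $g^*$ is then essentially differentiable, and $\nabla g^*$ is the inverse of $\nabla g$. Let $P\subset\operatorname{int}\operatorname{dom}g^*$ be compact and convex. Apply (5) and (6) to $g$ on the compact convex hull of $\nabla g^*(P)$. For some $c>0$ and all $b,b'\in P$, with $a=\nabla g^*(b)$ and $a'=\nabla g^*(b')$, we get

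$$c\max\{|a'-a|^2,\,|b'-b|^2\}\le\Delta_g(a,b')=\Delta_{g^*}(b',a)\le|a'-a|\,|b'-b| .$$

Hence $\nabla g^*$ is Lipschitz on $P$, and $g^*$ is strongly convex on $P$ by (5). $\square$

## References

[1] B.D.O. Anderson and J.B. Moore. *Optimal Control – Linear Quadratic Methods.* Prentice-Hall, 1990.

[2] L.M. Benveniste and J.A. Scheinkman. On the differentiability of the value function in dynamic models of economics. *Econometrica*, 47(3):727–732, 1979.

[3] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

[4] F. de Feo, A. Święch, and L. Wessels. Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions. arXiv:2310.03181, 2023.

[5] Y. Drori. On the properties of convex functions over open sets. arXiv:1812.02419, 2018.

[6] R. Goebel. Regularity of the optimal feedback and the value function in convex problems of optimal control. *Set-Valued Analysis*, 12(1-2):127–145, 2004.

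[7] R. Goebel. Convex optimal control problems with smooth Hamiltonians. *SIAM J. Control Optim.*, 43(5), 2005.

[8] R. Goebel and R.T. Rockafellar. Local strong convexity and local Lipschitz continuity of the gradient of convex functions. *J. Convex Anal.*, 15(2):263–270, 2008.

[9] J. Li and Z. Yu. Classical solution to second-order Hamilton-Jacobi-Bellman equation and optimal feedback control for linear-convex problem. arXiv:2512.16291, 2025.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[11] B. O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv:2210.12160, 2022.

[12] R.T. Rockafellar. Conjugate convex functions in optimal control and the calculus of variations. *J. Math. Anal. Appl.*, 32:174–222, 1970.

[13] R.T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[14] R.T. Rockafellar. Generalized Hamiltonian equations for convex problems of Lagrange. *Pacific J. Math.*, 33(2):411–427, 1970.

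[15] R.T. Rockafellar and R. Goebel. Linear-convex control and duality. In *Geometric Control and Nonsmooth Analysis*, World Scientific, 2008. Theorem numbers refer to the manuscript of April 2, 2007.

[16] R.T. Rockafellar and P.R. Wolenski. Convexity in Hamilton-Jacobi theory, 1: Dynamics and duality. *SIAM J. Control Optim.*, 39(5):1323–1350, 2000.
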